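# Perturb-and-Project without Sum-of-Squares: A Short Proof for Private Similarities and Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad, d'Orsi, Epasto, Mirrokni and Zhong (ICML 2024) gave efficient differentially private algorithms for pair-wise cosine similarities and for $k$-way marginals of dense and sparse datasets. Their analysis of marginals uses two sum-of-squares relaxations and imports certificates from tensor PCA and sparse PCA. We prove these guarantees with one convex set, defined by three constraints. The only random matrix theorem we quote is the textbook bound on the norm of a matrix with independent Gaussian entries. Both hard cases, odd order and sparse data, reduce to it by comparing the expectations of monomials. For odd $k$ the proof also removes a factor $(k\log n)^{1/4}$ from the error.

## 1. Introduction

A basic way to release a vector of statistics under differential privacy is to add Gaussian noise and then project onto a convex set known to contain the true answer [NTZ13]. The squared error is at most the noise level times the Gaussian complexity of the set. The difficulty lies in finding a set that admits efficient projection and has small Gaussian complexity.

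For $k$-way marginals, Cohen-Addad et al. [CdEMZ24] use moment tensors of pseudo-distributions. Dense data are handled at degree $2k$. Sparse data are handled at degree $4k-4$, with auxiliary variables for supports and absolute values. The Gaussian complexities are then bounded by three certificates: one from tensor PCA [HSS15, dNNS23], one from sparse PCA [dKNS20], and a new one for sparse tensors. The first two are quoted, and they contain most of the work.

**Our contribution.** We keep the mechanism and replace the sets and their analysis.

- One explicit set serves for similarities and marginals, for even and odd $k$, and for dense and sparse data. No pseudo-distributions or sum-of-squares proofs occur.
- The sparse tensor certificate becomes the inequality $\langle X,Y\rangle\le\|X\|_1\|Y\|_{\max}$.
- The two imported certificates become two short applications of the same observation: the trace of a matrix power is a sum of monomials in the entries. We prove both in full, without matrix Bernstein or Khintchine inequalities, general decoupling theorems, or enumeration of walks.

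The two applications adapt ideas of Pisier and of Bandeira and van Handel, as detailed in Section 3.

## 2. Results

Throughout, $0<\varepsilon,\delta\le1$, as in the Gaussian mechanism used by [CdEMZ24]. We write
$$\kappa:=\frac{\sqrt{\log(2/\delta)}}{\varepsilon},\qquad \log_+x:=\max\{0,\log x\}.$$
Theorems 2.1–2.3 correspond to the theorems with the same numbers in [CdEMZ24].

**Privately releasing pair-wise similarities.** Two matrices $V,V'\in\mathbb R^{n\times m}$ with unit rows are adjacent if $\|VV^{\mathsf T}-V'V'^{\mathsf T}\|_{\mathrm F}\le\Delta$.

**Theorem 2.1.** *A polynomial-time $(\varepsilon,\delta)$-differentially private algorithm maps each $V$ with $n$ unit rows to a matrix $\hat{\mathbf X}$ with*
$$\mathbb E\,\|\hat{\mathbf X}-VV^{\mathsf T}\|_{\mathrm F}^2\le O(\kappa\,\Delta\,n^{3/2}).$$

**K-way marginals.** A dataset consists of $m$ vectors in $\{0,1\}^n$, and adjacent datasets differ in one vector. For each of the $n^k$ tuples of $k$ features, the marginal query counts the vectors that equal $1$ on all of them. A dataset is *$t$-sparse* if each vector has at most $t$ ones.

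**Theorem 2.2 (K-way marginals).** *For every $k\ge2$, all $k$-way marginals can be released with $(\varepsilon,\delta)$-differential privacy, in time $m\cdot n^{O(k)}$, with expected average squared error*
$$O(\kappa\,m\,n^{k/4}).$$

For odd $k$, the bound of [CdEMZ24] is larger by a factor $(k\log n)^{1/4}$.

**Theorem 2.3 (K-way marginals for sparse datasets).** *For $t$-sparse datasets and every $k\ge1$, the same privacy and running time can be achieved with expected average squared error*
$$O\Big(\kappa\,m\,(t^{3/2}/n)^k\sqrt{k\log n}\Big).$$
*For even $k$, the last factor improves to $\sqrt{1+k\log_+(n/t^2)}$.*

**Remark 2.4 (On two boundary cases).** The statements in [CdEMZ24] leave two necessary conventions implicit.

First, the dense bound needs $k\ge2$. At $k=1$, with $\varepsilon=1$ and $\delta=m^{-2}$, it would give average error $o(m)$ from $m=n^{1/3}$ records, whereas $\tilde\Omega(\sqrt n)$ are necessary [BUV14]. Accordingly, the odd-order certificate quoted there assumes order at least three.

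Second, the factor for sparse data and even $k$ is printed as $\sqrt{k\log(n/t^2)}$. At $t=\sqrt n$ this would mean a private release with no error, so the quantity under the root must be understood as bounded below by a constant. Whenever it is, their factor and ours agree up to a constant.

## 3. Related work

**Projection mechanisms and k-way marginals.** The mechanism and its analysis are due to Nikolov, Talwar and Zhang [NTZ13]. Dwork, Nikolov and Talwar [DNT15] made it efficient for marginals through convex relaxations, with average squared error $O(\kappa m n^{\lceil k/2\rceil/2})$. The improvements for odd $k$ and for sparse data are due to [CdEMZ24]. For two-way marginals under pure privacy, see [Nik23, CSS26].

**Certificates for random tensors.** Hopkins, Shi and Steurer [HSS15] bound an odd-order form by the norm of a sum of Kronecker products of its slices. Our set keeps just enough of their relaxation to support this step. The rearrangement $\Gamma$ in its definition is the partial transpose up to a column permutation, a standard tool for bounding overlaps with product vectors [Mon13]. The logarithm in the estimate of [HSS15] was already removed in [BLNvH25], using matrix chaos inequalities that rest on free probability. Splitting noise into a bounded part and a thresholded part comes from sparse PCA [DM16, dKNS20].

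**Moment comparisons.** Lemma 7.4, including its decoupling step, is an adaptation of Pisier's argument for quantum expanders ([Pis12a, Theorem 16.6] and [Pis12b]), which builds on Haagerup and Thorbjørnsen [HT99]. See also [FORW21, Appendix A]. Lemma 7.5 uses the idea of Bandeira and van Handel [BvH16] that a sparse random matrix can be compared with a smaller Gaussian one. We obtain the smaller matrix by deleting rows and columns at random, which avoids classifying walks. We claim no novelty for these two norm estimates. Our point is that, with the right set, such elementary comparisons give the whole theorem.

## Organization

Section 4 describes the algorithm and the set. Section 5 proves their basic properties. Section 6 proves Theorem 2.1, and Section 7 proves Theorems 2.2 and 2.3. Appendix A states the standard facts we use.

## Notation

Random variables are in **boldface**, and $O(\cdot)$ hides absolute constants only.

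**Vectors, matrices, tensors.** The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_{\max}$ are entrywise. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_{\rm nuc}$ is the nuclear norm, and $\otimes$ is the Kronecker product. We view a tensor $X\in\mathbb R^d\otimes\mathbb R^N\otimes\mathbb R^N$ as a list of *slices* $X_1,\dots,X_d\in\mathbb R^{N\times N}$. The column vector $\operatorname{vec}(X)$ lists its entries in lexicographic order. An array is *standard Gaussian* if its entries are independent $N(0,1)$ variables.

**Sets and projections.** For a compact convex set $\mathcal S$, the Euclidean projection is $\Pi_{\mathcal S}$. The Gaussian complexity is $\mathcal G(\mathcal S):=\mathbb E\max_{X\in\mathcal S}\langle X,\mathbf W\rangle$, with $\mathbf W$ standard Gaussian.

## 4. Techniques

**The perturb-and-project framework.** All three theorems use the following algorithm.

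> **Algorithm 1 (Perturb-and-project).**
> **Input:** a vector $A$, parameters $\varepsilon,\delta,\Delta$, and a compact convex set $\mathcal S$ that does not depend on the data.
> Set $\sigma:=\sqrt2\,\kappa\Delta$ and draw a standard Gaussian $\mathbf W$.
> **Return:** $\hat{\mathbf \Pi}:=\Pi_{\mathcal S}(A+\sigma\mathbf W)$.

**One set for all applications.** Every tensor power $x^{\otimes k}$ has the form $z\otimes u\otimes u$, where $u=x^{\otimes\lfloor k/2\rfloor}$ and $z$ is either $x$ or the scalar $1$. So we only need tensors of order three.

For a matrix $R$ with rows and columns indexed by $[N]^2$, let $R^\Gamma$ be the rearrangement of its entries given by $(R^\Gamma)_{ab',\,ba'}:=R_{ab,\,a'b'}$. It is chosen so that every $M\in\mathbb R^{N\times N}$ satisfies
$$\operatorname{vec}(M)^{\mathsf T}R\operatorname{vec}(M)=\sum_{a,b,a',b'} R_{ab,\,a'b'}M_{ab}M_{a'b'}=\langle R^\Gamma,\,M\otimes M^{\mathsf T}\rangle.\tag{1}$$
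For $s\ge1$, let $\mathcal S(N,d,s)$ be the set of $X\in\mathbb R^d\otimes\mathbb R^N\otimes\mathbb R^N$ such that, for some symmetric $R$,
$$\operatorname{vec}(X)\operatorname{vec}(X)^{\mathsf T}\preceq \mathrm{Id}_d\otimes R,\qquad \|R^\Gamma\|_{\rm nuc}\le1,\qquad \|X\|_1\le s.\tag{2}$$

**Comparing monomials.** Bounding the Gaussian complexity of this set leads to two random matrices. For odd $k$ we meet $\sum_i\mathbf U_i\otimes\mathbf V_i^{\mathsf T}$, with independent Gaussian factors. Making all the $\mathbf V_i$ equal can only increase its moments, and leaves a single Kronecker product. For sparse data we meet a thresholded Gaussian matrix. Its moments are at most those of a Gaussian matrix with random rows and columns deleted. In both cases only norms of ordinary Gaussian matrices remain.

## 5. Guarantees of perturb-and-project

The following standard bound implies Theorem 5.1 of [CdEMZ24]. Two inputs are adjacent if their Euclidean distance is at most $\Delta$.

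**Theorem 5.1 (Guarantees of perturb-and-project).** *Algorithm 1 is $(\varepsilon,\delta)$-differentially private, and*
$$\mathbb E\,\|\hat{\mathbf\Pi}-\Pi_{\mathcal S}(A)\|_2^2\le\sqrt2\,\kappa\Delta\cdot\mathcal G(\mathcal S).$$

*Proof.* Privacy is Fact A.1. Let $P:=\Pi_{\mathcal S}(A)$. The optimality conditions for the two projections give
$$\langle A-P,\ \hat{\mathbf\Pi}-P\rangle\le0,\qquad\langle A+\sigma\mathbf W-\hat{\mathbf\Pi},\ P-\hat{\mathbf\Pi}\rangle\le0.$$
Their sum is $\|\hat{\mathbf\Pi}-P\|_2^2\le\sigma\langle\mathbf W,\hat{\mathbf\Pi}-P\rangle$. Take expectations, using $\hat{\mathbf\Pi}\in\mathcal S$ and $\mathbb E\langle\mathbf W,P\rangle=0$. ∎

### 5.1. The projection set

**Lemma 5.2.** *The set $\mathcal S=\mathcal S(N,d,s)$ has the following properties.*

1. *It contains $z\otimes u\otimes u$ whenever $\|z\|_2,\|u\|_2\le1$ and $\|z\otimes u\otimes u\|_1\le s$.*
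2. *For every $X\in\mathcal S$ and every tensor $Y$,*
$$\langle X,Y\rangle^2\le\Big\|\sum_{i=1}^dY_i\otimes Y_i^{\mathsf T}\Big\|.$$
*In particular, $\langle X,Y\rangle\le\|Y\|$ when $d=1$.*
3. *It is compact and convex, and $\Pi_{\mathcal S}$ can be computed to squared distance $\xi$ in time polynomial in the input size and $\log(1/\xi)$.*

*Proof.* (1) Take $R=(u\otimes u)(u\otimes u)^{\mathsf T}$. Then $R^\Gamma=R$ has nuclear norm $\|u\|_2^4\le1$. The first constraint reads $zz^{\mathsf T}\otimes R\preceq\mathrm{Id}_d\otimes R$, which holds because $\|z\|_2\le1$.

(2) By the first constraint and identity (1),
$$\langle X,Y\rangle^2\le\sum_i\operatorname{vec}(Y_i)^{\mathsf T}R\operatorname{vec}(Y_i)=\Big\langle R^\Gamma,\ \sum_iY_i\otimes Y_i^{\mathsf T}\Big\rangle.$$
Now use $\|R^\Gamma\|_{\rm nuc}\le1$.

(3) By Schur complements, the first constraint is a linear matrix inequality in $(X,R)$. So the feasible pairs form a closed convex set, with membership decided by computing eigenvalues and singular values. This set is bounded, since $\|X\|_2^2\le\|R\|\le\|R^\Gamma\|_{\mathrm F}\le1$. As $\mathrm{Id}^\Gamma$ is a permutation matrix, it contains the ball of radius $1/(8N^2d)$ around $(0,\mathrm{Id}/(2N^2))$. The ellipsoid method [GLS88] therefore minimizes $\|X-Y\|_2^2$ over it to within $\xi$ in the stated time. By strong convexity, such an $X$ is within squared distance $\xi$ of $\Pi_{\mathcal S}(Y)$. ∎

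Approximate projection does not affect privacy. With $\xi=\min\{\sigma,1/2\}$ it changes the error bounds below by at most a constant factor, so we treat projections as exact.

## 6. Cosine similarity release

*Proof of Theorem 2.1.* Let $A:=VV^{\mathsf T}/n$ and $\mathcal S:=\mathcal S(n,1,n)$. The matrix $A$ is positive semidefinite with trace one, so it is a convex combination of matrices $uu^{\mathsf T}$ with $\|u\|_2=1$. These satisfy $\|uu^{\mathsf T}\|_1\le n$. Lemma 5.2 and Fact A.2 thus give $A\in\mathcal S$ and $\mathcal G(\mathcal S)\le\mathbb E\|\mathbf W\|\le2\sqrt n$.

Run Algorithm 1 with sensitivity $\Delta/n$ and output $n\hat{\mathbf\Pi}$. By Theorem 5.1, this is private and has expected squared error at most
$$n^2\cdot\frac{\sqrt2\,\kappa\Delta}{n}\cdot2\sqrt n=O(\kappa\Delta n^{3/2}).\qquad∎$$

## 7. K-way marginal queries

For a dataset $e_1,\dots,e_m\in\{0,1\}^n$, the $k$-way marginals are the entries of $T:=\sum_je_j^{\otimes k}$. The next theorem implies the formal main result of [CdEMZ24], their Theorem A.4, read as in Remark 2.4. Dividing by $n^k$ gives Theorem 2.3 and, with $t=n$, Theorem 2.2.

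**Theorem 7.1.** *Let $n\ge2$ and $1\le t\le n$. An $(\varepsilon,\delta)$-differentially private algorithm with running time $m\cdot n^{O(k)}$ maps each $t$-sparse dataset to a tensor $\hat{\mathbf T}$ such that*
$$\mathbb E\,\|\hat{\mathbf T}-T\|_2^2\le O(\kappa\,m\,t^k)\cdot\gamma$$
*holds for each of the following values of $\gamma$:*

- *(a) $\gamma=n^{k/4}$, if $k\ge2$;*
- *(b) $\gamma=t^{k/2}\sqrt{k\log n}$, for every $k\ge1$;*
- *(c) $\gamma=t^{k/2}\sqrt{1+k\log_+(n/t^2)}$, if $k$ is even.*

### 7.1. Gaussian complexity via moment comparison

The three cases come from three bounds on the same set.

**Theorem 7.2.** *The set $\mathcal S=\mathcal S(N,d,s)$ satisfies*

- *(a) $\mathcal G(\mathcal S)^2\le d+36N\sqrt d$;*
- *(b) $\mathcal G(\mathcal S)\le s\sqrt{2\log(2N^2d)}$;*
- *(c) $\mathcal G(\mathcal S)\le O\big(s\sqrt{1+\log_+(N/s^2)}\big)$, if $d=1$.*

We say that a random matrix $\mathbf Z$ is *dominated* by a random matrix $\mathbf Z'$ of the same size if $\mathbb E f(\mathbf Z)\le\mathbb E f(\mathbf Z')$ for every product $f$ of entries, with repetitions allowed.

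**Lemma 7.3 (Comparison).** *If an $L\times L$ matrix $\mathbf Z$ is dominated by $\mathbf Z'$, then for every integer $p\ge1$,*
$$\mathbb E\|\mathbf Z\|\le\big(L\cdot\mathbb E\|\mathbf Z'\|^{2p}\big)^{1/(2p)}.$$

*Proof.* Since $\operatorname{Tr}(ZZ^{\mathsf T})^p$ is a sum of products of entries,
$$(\mathbb E\|\mathbf Z\|)^{2p}\le\mathbb E\operatorname{Tr}(\mathbf Z\mathbf Z^{\mathsf T})^p\le\mathbb E\operatorname{Tr}(\mathbf Z'\mathbf Z'^{\mathsf T})^p\le L\cdot\mathbb E\|\mathbf Z'\|^{2p}.\qquad∎$$

The first application handles odd order.

**Lemma 7.4 (Merging slices).** *For independent standard Gaussian $N\times N$ matrices $\mathbf W_1,\dots,\mathbf W_d$,*
$$\mathbb E\Big\|\sum_i\mathbf W_i\otimes\mathbf W_i^{\mathsf T}\Big\|\le d+36N\sqrt d.$$

*Proof.* Write $Q(U,V):=\sum_iU_i\otimes V_i^{\mathsf T}$. Let $\mathbf W'$ be an independent copy of $\mathbf W$. Then $\mathbf U:=(\mathbf W+\mathbf W')/\sqrt2$ and $\mathbf V:=(\mathbf W-\mathbf W')/\sqrt2$ are independent and standard Gaussian. By bilinearity,
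$$Q(\mathbf W,\mathbf W)-Q(\mathbf W',\mathbf W')=Q(\mathbf U,\mathbf V)+Q(\mathbf V,\mathbf U).$$
The mean of $Q(\mathbf W',\mathbf W')$ is $d\cdot\mathrm{Id}^\Gamma$, which has norm $d$. Jensen's inequality in $\mathbf W'$ therefore gives
$$\mathbb E\|Q(\mathbf W,\mathbf W)\|\le d+2\,\mathbb E\|Q(\mathbf U,\mathbf V)\|.$$

We claim that $Q(\mathbf U,\mathbf V)$ is dominated by $\mathbf Z':=(\sum_i\mathbf U_i)\otimes\mathbf V_1^{\mathsf T}$. A product of $q$ entries of $Q(\mathbf U,\mathbf V)$ has expectation
$$\sum_{i_1,\dots,i_q}\ \mathbb E\Big[\prod_{r=1}^q(\mathbf U_{i_r})_{\alpha_r}\Big]\cdot\mathbb E\Big[\prod_{r=1}^q(\mathbf V_{i_r})_{\beta_r}\Big]$$
for some positions $\alpha_r,\beta_r\in[N]^2$. By Wick's formula (Fact A.3), each expectation counts the pairings of its factors in which only identical variables are paired. So the first is nonnegative, and the second can only grow when every $\mathbf V_{i_r}$ is replaced by $\mathbf V_1$. This proves the claim.

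Now $\|\mathbf Z'\|$ is $\sqrt d$ times the product of the norms of two independent standard Gaussian matrices. Lemma 7.3 with $L=N^2$ and $p=N$, together with Fact A.2, gives
$$\mathbb E\|Q(\mathbf U,\mathbf V)\|\le N^{1/N}\cdot\sqrt d\cdot12N\le18N\sqrt d.\qquad∎$$

The second application is needed only for the sharper logarithm in (c). Let $\eta_\lambda(x):=\operatorname{sign}(x)\max\{|x|-\lambda,0\}$, applied entrywise to matrices.

**Lemma 7.5 (Deleting rows and columns).** *Let $0<\theta\le1$, $\lambda:=2\sqrt{\log(1/\theta)}$ and $p:=\lceil\log2N\rceil$. For a standard Gaussian $N\times N$ matrix $\mathbf W$,*
$$\mathbb E\|\eta_\lambda(\mathbf W)\|\le6\sqrt{\theta N+p}.$$

*Proof.* Form $\mathbf Z'$ from $\mathbf W$ by keeping each row and each column independently with probability $\theta$, and setting the other rows and columns to zero. We claim that $\eta_\lambda(\mathbf W)$ is dominated by $\mathbf Z'$.

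The Gaussian density satisfies $\varphi(y+\lambda)\le e^{-\lambda^2/2}\varphi(y)=\theta^2\varphi(y)$ for $y\ge0$. Hence, for $\mathbf g\sim N(0,1)$ and integers $j\ge1$,
$$\mathbb E\,\eta_\lambda(\mathbf g)^{2j}=2\int_0^\infty y^{2j}\varphi(y+\lambda)\,dy\le\theta^2\,\mathbb E\,\mathbf g^{2j}.$$
Let $f$ be a product involving $q$ distinct entries, which occupy $a\le q$ rows and $b\le q$ columns. If some entry has an odd exponent, then $f$ has mean zero for both matrices. Otherwise
$$\mathbb Ef(\eta_\lambda(\mathbf W))\le\theta^{2q}\,\mathbb Ef(\mathbf W)\le\theta^{a+b}\,\mathbb Ef(\mathbf W)=\mathbb Ef(\mathbf Z').$$
This proves the claim.

Let $\mathbf B\sim\operatorname{Bin}(2N,\theta)$ be the total number of rows and columns kept. Then
$$\mathbb E\,\mathbf B^p=\sum_{j_1,\dots,j_p\in[2N]}\theta^{|\{j_1,\dots,j_p\}|}\le(2\theta N+p)^p,$$
because each successive index either is new or repeats one of fewer than $p$ earlier ones. Given the kept rows and columns, the surviving part of $\mathbf Z'$ is distributed as a submatrix of a standard Gaussian $\mathbf B\times\mathbf B$ matrix. Fact A.2 and Minkowski's inequality give
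$$\mathbb E\|\mathbf Z'\|^{2p}\le6^p\,\mathbb E(\mathbf B+p)^p\le\big(12(\theta N+p)\big)^p.$$
Apply Lemma 7.3, noting that $N^{1/(2p)}\le\sqrt e$ and $12e<36$. ∎

*Proof of Theorem 7.2.* Part (a) follows from Lemma 5.2(2), Jensen's inequality and Lemma 7.4. Part (b) follows from $\langle X,\mathbf W\rangle\le s\|\mathbf W\|_{\max}$ and Fact A.2.

For (c), take $\theta:=\min\{1,s^2/N\}$, and let $\lambda$ and $p$ be as in Lemma 7.5. The entries of $\mathbf W-\eta_\lambda(\mathbf W)$ lie in $[-\lambda,\lambda]$. By Lemma 5.2(2), every $X\in\mathcal S$ therefore satisfies $\langle X,\mathbf W\rangle\le s\lambda+\|\eta_\lambda(\mathbf W)\|$, and so
$$\mathcal G(\mathcal S)\le2s\sqrt{\log_+(N/s^2)}+6\sqrt{s^2+p}.$$
This suffices, since $s\ge1$ and $p\le2+\log N\le2+s^2+\log_+(N/s^2)$. ∎

### 7.2. Putting things together

*Proof of Theorem 7.1.* Let $\mathcal S:=\mathcal S(N,d,s)$ with
$$N:=n^{\lfloor k/2\rfloor},\qquad d:=n^{k\bmod2},\qquad s:=t^{k/2},$$
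so that $N^2d=n^k$. Each $x_j:=e_j/\sqrt t$ has $\|x_j\|_2\le1$ and $\|x_j^{\otimes k}\|_1=\|x_j\|_1^k\le s$. By Lemma 5.2(1) and convexity,
$$A:=\frac{T}{m\,t^{k/2}}=\frac1m\sum_jx_j^{\otimes k}\in\mathcal S.$$
Replacing one record moves $A$ by at most $2/m$.

Run Algorithm 1 with $\Delta=2/m$ and output $\hat{\mathbf T}:=m\,t^{k/2}\,\hat{\mathbf\Pi}$. By Lemma 5.2(3), this takes time $m\cdot n^{O(k)}$. By Theorem 5.1, it is private and
$$\mathbb E\,\|\hat{\mathbf T}-T\|_2^2\le2\sqrt2\,\kappa\,m\,t^k\cdot\mathcal G(\mathcal S).$$

It remains to apply Theorem 7.2. If $k\ge2$, then $d\le n^{k/2}=N\sqrt d$, so $\mathcal G(\mathcal S)^2\le37n^{k/2}$, which gives (a). Part (b) follows from $N^2d=n^k$. If $k$ is even, then $d=1$ and $N/s^2=(n/t^2)^{k/2}$, which gives (c). ∎

## References

- [BLNvH25] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.
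- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [BvH16] A. S. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.
- [CdEMZ24] V. Cohen-Addad, T. d'Orsi, A. Epasto, V. Mirrokni, P. Zhong. Perturb-and-project: differentially private similarities and marginals. ICML 2024. arXiv:2406.04868.
- [CSS26] H. Chen, D. N. Sridharan, D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
- [dKNS20] T. d'Orsi, P. K. Kothari, G. Novikov, D. Steurer. Sparse PCA: algorithms, adversarial perturbations and certificates. FOCS 2020.
- [DM16] Y. Deshpande, A. Montanari. Sparse PCA via covariance thresholding. *J. Mach. Learn. Res.* 17, 2016.
- [dNNS23] T. d'Orsi, R. Nasser, G. Novikov, D. Steurer. Higher degree sum-of-squares relaxations robust against oblivious outliers. SODA 2023.
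- [DNT15] C. Dwork, A. Nikolov, K. Talwar. Efficient algorithms for privately releasing marginals via convex relaxations. *Discrete Comput. Geom.* 53, 2015.
- [DR14] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9, 2014.
- [DS01] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.
- [FORW21] C. Franks, R. Oliveira, A. Ramachandran, M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
- [HSS15] S. B. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-square proofs. COLT 2015.
- [HT99] U. Haagerup, S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. *Doc. Math.* 4, 1999.
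- [Mon13] A. Montanaro. Weak multiplicativity for random quantum channels. *Comm. Math. Phys.* 319, 2013.
- [Nik23] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. SODA 2023.
- [NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
- [Pis12a] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49, 2012.
- [Pis12b] G. Pisier. Quantum expanders and geometry of operator spaces II. arXiv:1211.1055.

## A. Background

An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-differentially private* if $\mathbb P[\mathcal M(D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in E]+\delta$ for all adjacent inputs $D,D'$ and all events $E$.

**Fact A.1 (Gaussian mechanism [DR14, Theorem A.1 and Proposition 2.1]).** *Suppose $A$ changes by at most $\Delta$ in Euclidean norm between adjacent inputs, and $\mathbf W$ is standard Gaussian. Then any function of $A+\sqrt2\,\kappa\Delta\mathbf W$ is $(\varepsilon,\delta)$-differentially private.*

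The reference assumes $\varepsilon<1$. The endpoint follows by continuity.

**Fact A.2 (Gaussian norms).** *A standard Gaussian array with $L$ entries has $\mathbb E\|\mathbf W\|_{\max}\le\sqrt{2\log2L}$. A standard Gaussian $N\times N$ matrix has $\mathbb E\|\mathbf W\|\le2\sqrt N$ and, for every integer $p\ge1$,*
$$\mathbb E\|\mathbf W\|^{2p}\le\big(6(N+p)\big)^p.$$

The first bound is the usual Gaussian maximal inequality. The second, and the tail bound $\mathbb P[\|\mathbf W\|>2\sqrt N+r]\le e^{-r^2/2}$, are in [DS01, Theorem II.13]. Integrating the tail shows that the excess over $2\sqrt N$ has $2p$-th moment at most $2^pp!\le(2p)^p$. Hence $(\mathbb E\|\mathbf W\|^{2p})^{1/(2p)}\le2\sqrt N+\sqrt{2p}\le\sqrt{6(N+p)}$.

**Fact A.3 (Wick's formula).** *For centered jointly Gaussian variables $\mathbf g_1,\dots,\mathbf g_q$, not necessarily distinct,*
$$\mathbb E[\mathbf g_1\cdots\mathbf g_q]=\sum_\pi\prod_{\{a,b\}\in\pi}\mathbb E[\mathbf g_a\mathbf g_b],$$
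*where $\pi$ ranges over the partitions of $[q]$ into pairs.*
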